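\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nav}[1]{\|#1\|_{\mathrm{av}}}
\newcommand{\ax}{\mathbf{e}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\sing}{\mathrm{sing}}
\newcommand{\Rot}{\mathrm{Rot}}
\newcommand{\name}[1]{\emph{\textbf{(#1):}}}

\title{Minimum energy and time of slow attitude maneuvers for an asymmetric
spacecraft: resonances and the limits of averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, to leading order in a long maneuver time $T$, the least
effort that steers a fully actuated rigid spacecraft with three distinct
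principal moments between two arbitrary states. The effort is the $L^p$ norm,
$1<p\le\infty$, of any norm of the torque. In particular, the minimum energy is
$(d^2+o(1))/T$, and the minimum time under a small torque bound $\varepsilon$ is
$(d+o(1))/\varepsilon$, where $d$ is a cost-dependent path distance on the space
of angular momenta and polhodes. Off resonance, $d$ is given by averaging over
the free motion. On each resonance it is given by a periodic control problem for
one phase, and can be strictly smaller. For the energy $\int\tau^TW\tau\,dt$,
classical averaging is correct for all pairs of states if and only if $W$ is a
multiple of the identity or of the inverse inertia. For $W=I$, $d$ obeys an
explicit law of cosines. Finally, given the inertia, exact attitude measurements
and the reference state at time $T$, a tracking controller with a constant
unknown gyro bias converges exponentially from every initial condition and
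attains the minimum energy to leading order.
\end{abstract}

\section{Introduction}
A spacecraft that recovers from separation, changes its spin mode or follows a
tumbling object must acquire a prescribed rotational motion, often with weak
actuators. Many feedback laws perform this task, also with biased gyros
\cite{wen,thienel,mayhew,source}. Esp\'indola-L\'opez and Tang \cite{source}
compared such laws in simulations through the effort $(\int\tau^T\tau\,dt)^{1/2}$,
and attributed the observed savings to exponential convergence and to the
avoidance of unwinding. Such a comparison raises an absolute question: what is
the least effort with which \emph{any} controller can acquire a given motion in
a given time?

The answer is classical for detumbling with a free final attitude
\cite{athans}. With the final attitude prescribed, optimal maneuvers of an
asymmetric body are usually computed numerically \cite{lee,bloch}. When the
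torque is weighted by the inverse inertia, the minimizers are the Riemannian
cubics of \cite{noakes}.

For weak actuators the standard tool is averaging over the free motion. In
orbital transfer it leads to Edelbaum's law of cosines \cite{edelbaum} and to a
Riemannian metric for minimum energy \cite{bonnard}, and it has long been
applied to controlled rotations \cite{akulenko}. Bombrun and Pomet
\cite{bombrun} justified it for control systems with one fast frequency. The
free rigid body has two frequencies, a dense set of resonances and a separatrix.
For uncontrolled perturbations, resonances typically spoil averaging only for a
small set of initial conditions \cite{akn,okunev}. That is of no help in
optimization, since a controller may choose to remain in a resonance. Capture
into resonance was proposed as a control device in \cite{vainchtein}.

This paper treats a fully actuated body with three distinct principal moments
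and makes three contributions. First, the limit of the optimal cost is found for
all boundary states, all torque norms and all $1<p\le\infty$
(Theorem~\ref{thm:main}). Second, among quadratic costs, averaging is shown to
be correct for exactly two weights, up to scale (Theorem~\ref{thm:class}). One
of them is the weight used in \cite{source}, for which a closed formula is
obtained (Corollary~\ref{cor:cos}). Third, the minimum energy is attained to
leading order by a planning and tracking controller with gyro bias estimation
(Theorem~\ref{thm:ctrl}). No earlier result of the first two kinds is known to
the author.

Several known ideas are used: the graph of level curves \cite{fw}, the pendulum
scaling at a resonance \cite{akn}, long-run averages of a fast control system
\cite{gaitsgory}, the blow-up method for lower bounds \cite{fonseca}, and the
study of resonant averages by residues \cite{kozlov}.

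Section 2 gives the model and defines the limit distance. Section 3 proves the
limit theorem, and Section 4 compares it with classical averaging. Section 5
presents the controller, Section 6 an example, and Section 7 the conclusions.

\section{Problem Formulation and Definitions}
Throughout, $C$ and $c$ denote positive constants that may change from line to
line, and $\av{\cdot}$ is the time average along a torque-free motion.

\subsection{Spacecraft Rotational Dynamics}
The state is $x=(q,\Pi)\in X:=\mathcal S^3\times\RR^3$, where $q$ is a unit
quaternion with rotation matrix $R=R(q)$ and $\Pi=M\omega$ is the angular
momentum in the body frame. With $J(q)\omega:=q\otimes(0,\omega)$,
\begin{equation}\label{eq:dyn}
\dot q=\tfrac12J(q)\omega,\qquad \dot\Pi=\Pi\times\omega+\tau .
\end{equation}
In the principal axes $\ax_1,\ax_2,\ax_3$ let
$M^{-1}=\mathrm{diag}(m_1,m_2,m_3)$. It is always assumed that
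$m_1>m_2>m_3>0$. Put $L=R\Pi$ and $r=|\Pi|$. For $r\neq0$ put
\[
n=\Pi/r,\qquad h=n^TM^{-1}n,\qquad g=\tfrac2r(M^{-1}n-hn).
\]
Then
\begin{equation}\label{eq:slow}
\tfrac{d}{dt}(L,h)=G^T\tau,\qquad G:=[\,R^T\ \ g\,]\in\RR^{3\times4}.
\end{equation}

\subsection{Summary of the Free Motion}
Let $\Phi_t$ be the flow of \eqref{eq:dyn} with $\tau=0$; see
\cite[\S69]{whittaker}. A \emph{polhode} is a connected component of a level set
of $h$ on the unit sphere. The polhodes form a star $\Gamma$ with four edges.
Its center is the separatrix $h=m_2$, and its tips are $\pm\ax_1,\pm\ax_3$.
These five polhodes are \emph{singular} and the others are \emph{regular}.

The \emph{slow state} of $x$ is $y(x)=(L,\xi)$, where $\xi$ is the polhode
through $n$. All states at rest have the same slow state $o$. The set of slow
states is $Y$, and $Z_y$ is the compact invariant set of states with slow state
$y$. Near a regular $y$ the coordinates $y=(L,h)\in\RR^4$ are used.

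On an edge with $m_{i+1}<h<m_i$ use the length element
$|dh|/\sqrt{(m_i-h)(h-m_{i+1})}$, so that each edge has length $\pi$. Let
$\varrho_\Gamma$ be the resulting distance. Since
$\sum_jn_j^2(m_j-m_i)(m_j-m_{i+1})\ge0$,
\begin{equation}\label{eq:loj}
|M^{-1}n-hn|^2\ge(m_i-h)(h-m_{i+1}).
\end{equation}
Hence a gradient line of $h$ on the sphere is no longer than its image in
$\Gamma$. The space $Y$ is metrized by
\[
\varrho(y,y')=\min\{r+r',\ |r-r'|+\angle(L,L')+\varrho_\Gamma(\xi,\xi')\},
\qquad \varrho(y,o)=r .
\]

Let $m_2<h<m_1$; the other two edges are obtained by exchanging the indices 1
and 3. In Euler angles with $L$ vertical,
$n=(\cos\vartheta,\sin\vartheta\sin\varphi,\sin\vartheta\cos\varphi)$. With
$m_\varphi=m_2\sin^2\varphi+m_3\cos^2\varphi$, the precession rate is
$rm_\varphi$, and
\begin{equation}\label{eq:euler}
\dot\varphi=r(m_1-m_\varphi)n_1,\qquad n_1^2=\frac{h-m_\varphi}{m_1-m_\varphi}.
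\end{equation}
Thus $n$ has period $P(h)/r$. During one period the body undergoes the rotation
$\Rot_L(\Theta)$ about $L$, where
\[
P=\int_0^{2\pi}\frac{d\varphi}{\sqrt{(m_1-m_\varphi)(h-m_\varphi)}},\qquad
\Theta=\int_0^{2\pi}\frac{m_\varphi\,d\varphi}{\sqrt{(m_1-m_\varphi)(h-m_\varphi)}} .
\]
These formulas show that $\Theta'(h)\ne0$ on every edge, and that
$P,\Theta\to\infty$ at the separatrix. A regular polhode is \emph{resonant} if
$\Theta/2\pi$ is rational. The resonant polhodes are therefore countable.

In all averaging arguments $q$ and $-q$ are identified. Near a regular torus
$Z_y$, choose a smooth section $x_*(L,h)$ and write
$x=\Rot_L(\psi-\Theta\theta/2\pi)\,\Phi_{\theta P/2\pi r}\,x_*$. This defines
angles $\theta,\psi$ modulo $2\pi$ in which the free motion is
$\dot\theta=2\pi r/P$, $\dot\psi=r\Theta/P$. Let $\bar\mu$ be the uniform
probability in these angles. On a nonresonant torus it is the only invariant
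probability.

If $\Theta/2\pi=l/k$ in lowest terms at $y$, the orbits in $Z_y$ are closed.
They are the level sets of the \emph{resonant phase} $\chi=k\psi-l\theta$. Let
$\mu_\chi$ be the invariant probability on the orbit $\chi$; then $\bar\mu$ is
the mean of the $\mu_\chi$. Near $Z_y$,
\begin{equation}\label{eq:phase}
\dot\chi=\Omega(L,h)+O(|\tau|),\qquad \Omega:=\frac rP(k\Theta-2\pi l),\qquad
d\Omega(y)=(0,\kappa),\quad\kappa:=\frac{rk\Theta'}{P}\ne0 .
\end{equation}

The following standard fact will be called the \emph{invariance principle}. If
trajectories in a compact set have durations tending to infinity and mean
$|\tau|$ tending to zero, then every weak limit of their time distributions is
$\Phi$-invariant. It follows by averaging the time derivative of a smooth test
function.

\subsection{Control Objectives}
Fix a norm $N$ on body torques, with dual norm $N_*$. Fix $p\in(1,\infty]$, with
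conjugate exponent $p'\in[1,\infty)$. Let $\nav{\cdot}$ be the $L^p$ norm for the
normalized length on a time interval. The quantity of interest is
\[
\mathcal C_T(x_0,x_1)=T\inf\{\nav{N(\tau)}:\ \tau\text{ steers $x_0$ to $x_1$ in time }T\}.
\]
For $p=2$ and $N(\tau)^2=\tau^TW\tau$, the minimum energy is $\mathcal C_T^2/T$.
For $p=\infty$, the least peak torque is $\mathcal C_T/T$. A weighted maximum
norm $N$ describes per-axis torque bounds.

Put $\ell(f)=f^p/p$ if $p<\infty$. If $p=\infty$, put $\ell(f)=0$ for $f\le1$ and
$\ell(f)=\infty$ for $f>1$. In both cases
\begin{equation}\label{eq:young}
\ell(f)=\sup_{a\ge0}\,(af-a^{p'}/p'),\qquad f\ge0 .
\end{equation}

\subsection{Averaged Norms and the Limit Distance}
For $\mu=\bar\mu$ or $\mu=\mu_\chi$, and $\zeta=(A,B)\in\RR^3\times\RR$, define
\[
H_\mu(\zeta)=\|N_*(G\zeta)\|_{L^{p'}(\mu)} .
\]
This is a norm. Indeed, if $G\zeta\equiv0$ on an orbit with $B\neq0$, then $Rg$
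and hence $R\omega$ are constant. This forces $\dot\omega=0$, which is impossible
on a regular polhode. The dual norm is
\begin{equation}\label{eq:primal}
F_\mu(v)=\inf\Big\{\|N(u)\|_{L^p(\mu)}:\ u(x)\text{ smooth},\ \int G^Tu\,d\mu=v\Big\}.
\end{equation}
To see this, note that the Hahn--Banach theorem gives a minimizer in $L^p(\mu)$.
Convolution along the torus or orbit smooths it without increasing its norm, and
a small term $G\zeta$ restores the constraint. These norms are written
$\bar H,\bar F$ and $H_\chi,F_\chi$. The first pair is continuous in $y$ and the
second is continuous in $\chi$. Velocities are written $v=(V,w)\in\RR^3\times\RR$.

Over a singular polhode, the invariant probabilities are carried by spins about a
principal axis, which is $\pm\ax_2$ for the separatrix. Since $N$ is even, all of
them give the same norm $H_\sing(A)=\|N_*(R^TA)\|_{L^{p'}}$. Its dual is denoted
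by $F_\sing$.

At a resonant $y$, a \emph{cell path} of duration $S$ is a pair
$\chi\in W^{2,p}(0,S)$, $V\in L^p(0,S;\RR^3)$. It has the associated functions
\begin{equation}\label{eq:cell}
w=\chi''/\kappa,\qquad f(s)=F_{\chi(s)}\big(V(s),w(s)\big).
\end{equation}
It is a \emph{loop} if $\chi$ modulo $2\pi$ and $\chi'$ agree at the two ends.
Let $\mathcal K$ be the closed convex hull of the mean values of $V$ over all
loops with $\nav f\le1$. Let $H_\res$ be the support function of $\mathcal K$ and
$F_\res$ its gauge. In words, the controller may dwell on favorable orbits of the
torus, but any drift in $h$ accelerates the phase that selects the orbit. The set
$\mathcal K$ rotates with $L$ and does not depend on $r$.

A \emph{slow path} is a continuous path in $Y$ on a compact interval, with $L$
absolutely continuous and with $h$ locally absolutely continuous where $L\ne0$.
At almost every time spent on resonant or singular polhodes one has $\dot h=0$,
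because these polhodes are countable. The length of the path is
$\int F(y,\dot y)\,ds$, where
\begin{equation}\label{eq:F}
F(y,\dot y)=\begin{cases}
\bar F(\dot L,\dot h)&\text{on regular nonresonant polhodes},\\
F_\res(\dot L)&\text{on resonant polhodes},\\
F_\sing(\dot L)&\text{on singular polhodes},\\
0&\text{at }o.
\end{cases}
\end{equation}
Let $d(y_0,y_1)$ be the infimum of the lengths of slow paths from $y_0$ to $y_1$,
and write $d(x_0,x_1)=d(y(x_0),y(x_1))$. Symmetry of $d$ is not asserted. The
\emph{classical averaged distance} $\bar d$ is defined in the same way, but with
$\bar F$ on all regular polhodes.

\section{Minimum Effort of Slow Maneuvers}
The first two lemmas show that small errors in the slow state are cheap to
correct, and that arbitrary errors in the angles cost nothing at leading order.

\begin{lemma}\label{lem:coarse}
\name{Coarse steering}
For $y,y'$ in a bounded subset of $Y$, every state of $Z_y$ can be steered into
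$Z_{y'}$ with $N(\tau)\le\varepsilon$ in time at most
$(C\varrho(y,y')+o(1))/\varepsilon$. The term $o(1)$ is uniform as
$\varepsilon\to0$.
\end{lemma}
\begin{proof}
Every state within $c\varepsilon$ of $\Phi_1x$ can be reached from $x$ in unit
time with $N(\tau)\le\varepsilon$. For this, multiply the free attitude by the
exponential of the cubic polynomial that meets the boundary conditions, and read
$\tau$ from \eqref{eq:dyn}. Such a step can change $r$, rotate $L$, or move $n$
along a gradient line of $h$ with $L$ fixed, in each case by $c\varepsilon$.

The route through rest takes $C(r+r')/\varepsilon+O(1)$ steps and one
rest-to-rest rotation of duration $O(\varepsilon^{-1/2})$. It suffices if
$\varrho=r+r'$ or $\min(r,r')\le\sqrt\varepsilon$.

Otherwise adjust $r$, the direction of $L$, and $\xi$ in turn. By \eqref{eq:loj}
this takes $C\varrho/\varepsilon+O(1)$ steps. The only difficulty is to leave the
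separatrix along a prescribed edge. To do so, coast for a time
$O(r^{-1}\log(1/\varepsilon))=o(1/\varepsilon)$ until $n$ is within
$c\varepsilon$ of $\pm\ax_2$, and step onto that point. Gradient lines lead from
it into all four edges.
\end{proof}

\begin{lemma}\label{lem:match}
\name{Phase matching}
Let $y$ be regular and nonresonant, and let $\eta>0$. For small $\varepsilon$,
any two states of $Z_y\subset\mathcal S^3\times\RR^3$ can be joined with
$N(\tau)\le\varepsilon$ in any prescribed time $t_1\ge\eta/\varepsilon$.
\end{lemma}
\begin{proof}
Let $\eta'>0$. Since $\Theta/4\pi$ is irrational, there is $S$ such that, for all
$x,x'\in Z_y$ and all $t_1$, one has $x'=\Rot_L(b)\Phi_{t_1+a}x$ with
$0\le a\le S$ and $|b|\le\eta'$. Let $\sigma$ increase smoothly from 0 to 1 on
$[0,1]$, with zero derivative at both ends. Follow the attitude component of
\[
\Rot_L\big(b\sigma(t/t_1)\big)\,\Phi_{t+a\sigma(t/t_1)}\,x .
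\]
A free attitude motion run with a clock $s(t)$ needs only the torque
$\ddot s\,\Pi(s)$. Hence $N(\tau)\le C(\eta'/t_1+S/t_1^2)$ for $t_1\ge S+1$, with
$C$ independent of $\eta'\le1$. Choose $\eta'\le\eta/2C$, and then take
$\varepsilon$ small.
\end{proof}

The next two lemmas concern the norms in \eqref{eq:F}. Rotation invariance gives
$\int Rg\,d\bar\mu=0$. Taking $u=R^TV$ in \eqref{eq:primal} therefore gives
\begin{equation}\label{eq:lip}
\bar F(V,0)\le C|V|
\end{equation}
uniformly in $y$. The dual of the norm $V\mapsto\bar F(V,0)$ is
$A\mapsto\min_B\bar H(A,B)$.

\begin{lemma}\label{lem:sing}
\name{Singular polhodes}
If $L\neq0$ is fixed and regular polhodes converge to a singular one, then
$\limsup\bar F(V,0)\le F_\sing(V)$.
\end{lemma}
\begin{proof}
The dual norms are uniformly Lipschitz, so it suffices to prove
$\liminf\min_B\bar H(A,B)\ge H_\sing(A)$ for each $A$. A minimizing $B$ satisfies
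$\av{|Bg|}\le C$. Let $A_\parallel$ and $A_\perp$ be the components of $A$ along
and across $L$. Under $\bar\mu$, and conditionally on $n$, one has
$R^TA=A_\parallel n+A_\perp e$ with $e$ uniform on the unit circle orthogonal to
$n$. The vector $g$ depends only on $n$. It is enough to treat the edge ending at
$\ax_1$.

Near the tip, $|g|\ge c\sqrt{m_1-h}$ by \eqref{eq:loj}. Also
$\av g=O(m_1-h)$, since $\av{n_2}=\av{n_3}=0$. Thus $\av{Bg}\to0$. Up to a
uniformly small error, $R^TA$ is independent of $n$ and distributed as on the
principal spin. Jensen's inequality in $n$ gives the claim.

Near the separatrix, \eqref{eq:euler} gives $|n_3|\le|\cos\varphi|\le C|n_1|$.
Hence $|g|$ and $|\dot\varphi|$ are both comparable to $|n_1|$, and
\[
\av{|g|}\ge\frac cP,\qquad
\av{|g|^{1/2}}\le\frac CP\int_0^{2\pi}|\cos\varphi|^{-1/2}d\varphi\le\frac CP .
\]
So $|B|\le CP$ and $\av{|Bg|^{1/2}}\le CP^{-1/2}\to0$. Thus $Bg\to0$ and
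$n\to\{\pm\ax_2\}$ in measure, and Fatou's lemma gives the claim.
\end{proof}

Two elementary properties of cell paths will be used. First, replacing $(\chi,V)$
by $(\chi(\sqrt a\,s),aV(\sqrt a\,s))$ multiplies $V$ and $f$ by $a$. The mean of
$V$ over any loop therefore lies in $\nav f\,\mathcal K$, and \eqref{eq:young}
gives
\begin{equation}\label{eq:loop}
\frac1S\int_0^S\big(A^TV-\ell(f)\big)ds\le\Upsilon:=H_\res(A)^{p'}/p'
\qquad\text{for every loop.}
\end{equation}
Second, $\chi''=\kappa w$ is a double integrator. Any two points $(\chi,\chi')$
of the cylinder with $|\chi'|\le b$ are therefore joined by a \emph{connection},
that is, a cell path with $V=0$, $f\le\frac12$ and duration bounded in terms of
$b$.

\begin{lemma}\label{lem:cell}
\name{Cell problem}
At a resonant $y$ the following hold.
\begin{enumerate}
\item[(i)] $F_\res(V)\le\bar F(V,0)$.
\item[(ii)] Let $\zeta=(A,B)$, where $B$ minimizes $\bar H(A,\cdot)$. For every
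$\eta>0$ there is $S$ such that every cell path of duration $S$ satisfies
$\int_0^S\big(\zeta^T(V,w)-\ell(f)\big)ds\le S(\Upsilon+\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose $\bar F(V,0)<1$, and take $u$ in \eqref{eq:primal} with norm less
than 1. Put $(V_\chi,w_\chi)=\int G^Tu\,d\mu_\chi$. Since $w_\chi$ has zero mean,
the fast solutions of $\chi''=\kappa w_\chi$, with $V(s)=V_{\chi(s)}$, are loops.
Their phase becomes uniformly distributed as their speed grows. So eventually
$\nav f<1$, and their means tend to $V$. Hence $V\in\mathcal K$.

(ii) The integrand is at most $Cf-\ell(f)$. By Jensen's inequality one may assume
$\int f\le CS$, since otherwise the integral is negative. Then
$\int|\chi''|\le CS$.

The integrand is also at most $E(\chi):=H_\chi(\zeta)^{p'}/p'$. By (i), the mean
of $E$ is $\bar E=\bar H(\zeta)^{p'}/p'\le\Upsilon$. Let $\Psi$ be a periodic
primitive of $E-\bar E$. On an interval where $|\chi'|\ge b$,
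\[
\int(E-\bar E)\,ds=\Big[\frac{\Psi}{\chi'}\Big]+\int\frac{\Psi\chi''}{\chi'^2}\,ds
\le\frac Cb+\frac{CS}{b^2}.
\]
Use this before the first and after the last time at which $|\chi'|\le b$, or on
all of $[0,S]$ if there is no such time. Close the middle part into a loop by a
connection and use \eqref{eq:loop}. On that part $|\int w|\le2b/|\kappa|$. The
whole integral is thus at most $S\Upsilon+CS/b^2+C_b$. Choose $b$ large, and then
$S$ large.
\end{proof}

The cell problem describes the true motion near a resonance over times of order
$\varepsilon^{-1/2}$.

\begin{lemma}\label{lem:layer}
\name{Resonance layer}
Let $y$ be resonant and $\varepsilon_j\to0$. Let $x_j(s)$, $0\le s\le S$, be
trajectories written in the time $s=\sqrt{\varepsilon_j}\,t$, with torques
$\varepsilon_ju_j(s)$. Suppose that $u_j$ is bounded in $L^p$ and that
$y(x_j(0))\to y$. Put $\delta_j=\Omega/\sqrt{\varepsilon_j}$. Along a
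subsequence, $G^Tu_j$ converges weakly (weak-$*$ if $p=\infty$) to some $(V,w)$,
and one of the following holds.
\begin{enumerate}
\item[(a)] $(\chi_j,\delta_j)\to(\chi,\chi')$ uniformly, with $\chi''=\kappa w$.
The distribution of $(s,x_j(s))$ tends to $ds\,d\mu_{\chi(s)}$, and the cell path
$(\chi,V)$ has $\nav f\le\liminf\nav{N(u_j)}$.
\item[(b)] $|\delta_j(0)|\to\infty$, and the distribution of $(s,x_j(s))$ tends to
$ds\,d\bar\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:slow} and \eqref{eq:phase},
\[
y_j'=\sqrt{\varepsilon_j}\,G^Tu_j,\qquad
\delta_j'=d\Omega(y_j)\,G^Tu_j,\qquad
\chi_j'=\delta_j+O(\sqrt{\varepsilon_j}\,|u_j|).
\]
Thus $y_j\to y$ uniformly. Along a subsequence, $\chi_j(0)$ converges modulo
$2\pi$ and $\delta_j-\delta_j(0)\to\kappa\int_0^sw$ uniformly. By the invariance
principle on subintervals, the limit distribution is $ds\,d\mu^s$, where $\mu^s$
is an invariant probability on $Z_y$.

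If $\delta_j(0)$ converges, then $\chi_j\to\chi$ uniformly. So $\mu^s$ is carried
by the orbit $\chi(s)$ and equals $\mu_{\chi(s)}$. For continuous $\zeta(s)$,
H\"older's inequality gives
\[
\int\zeta^T(V,w)\,ds\le\liminf\|N(u_j)\|_{L^p}\,
\big\|H_{\chi(s)}(\zeta(s))\big\|_{L^{p'}} .
\]
Continuous functions are dense in $L^{p'}$, so duality gives the bound on $f$.

If $|\delta_j(0)|\to\infty$, then $\chi_j(s)-\delta_j(0)s$ converges uniformly.
By the Riemann--Lebesgue lemma, $\chi$ is uniformly distributed under $\mu^s$.
Invariance then forces $\mu^s=\bar\mu$.
\end{proof}

Call a control \emph{$\varepsilon$-admissible} if $\nav{N(\tau)}\le\varepsilon$.
Concatenation preserves this property. Let $t_\varepsilon(y,y')$ be the supremum
over $x\in Z_y$ of the infimum of the times in which such controls steer $x$ into
$Z_{y'}$. Put
\[
D(y,y')=\limsup_{\varepsilon\to0}\varepsilon\,t_\varepsilon(y,y').
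\]
The function $D$ satisfies the triangle inequality, and $D\le C\varrho$ on bounded
sets by Lemma~\ref{lem:coarse}. So $D$ is locally Lipschitz for $\varrho$.

\begin{lemma}\label{lem:local}
\name{Local steering}
Let $y$ be regular and $v\in\RR^4$, with $v=(V,0)$ if $y$ is resonant. Then
$D(y,y+\sigma v)\le\sigma F(y,v)+o(\sigma)$ as $\sigma\downarrow0$.
\end{lemma}
\begin{proof}
By homogeneity it suffices to assume $F(y,v)<1$ and to prove the bound
$\sigma+o(\sigma)$. Fix $\eta>0$. Call a state near $Z_y$ \emph{tuned} if
$|\Omega|\le\sqrt\varepsilon$; in the nonresonant case call every state tuned.
The following claim is proved below, for some $S$.

\smallskip
\emph{For small $\varepsilon$, every tuned state in a fixed neighborhood of $Z_y$
can be steered to a tuned state by an $\varepsilon$-admissible control of duration
$t\in[1,S/\sqrt\varepsilon]$, with $|\Delta y-\varepsilon tv|\le\eta\varepsilon t$.}
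\smallskip

For small $\sigma$, such steps can be repeated from any state of $Z_y$ for a time
$(\sigma+o(1))/\varepsilon$. They end within $\eta\sigma+o(1)$ of $y+\sigma v$.
Lemma~\ref{lem:coarse} then gives $D(y,y+\sigma v)\le(1+C\eta)\sigma$, as
required.

\emph{Nonresonant case.} Take $u$ in \eqref{eq:primal} with norm less than 1, and
apply $\tau=\varepsilon u(x)$ for a long fixed time. Time averages on $Z_y$
converge uniformly to $\bar\mu$-averages. The claim follows by continuous
dependence on the initial state and on $\varepsilon$.

\emph{Resonant case.} The vector $V$ is a limit of convex combinations of means of
loops with $\nav f\le c_0$, for some $c_0<1$. Run finitely many of these loops
many times each, and join them by connections. From every $(\chi,\chi')$ with
$|\chi'|\le1$, this gives a cell path that ends at $\chi'=0$, has $\nav f<1$, and
has mean $(V(s),w(s))$ within $\eta/2$ of $v$. Its duration lies in $[1,S]$, with
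$S$ independent of the starting point.

Suppose the claim fails along $\varepsilon_j\to0$ and tuned states $x_j$ with
$y(x_j)\to y$. One may assume that $(\chi_j,\delta_j)$ converges. Take the above
cell path from the limit point. Divide its duration into short intervals, and let
$v_i$ be the mean of $(V(s),w(s))$ on the $i$th one. For any $\eta'>0$,
\eqref{eq:primal} and a partition of unity in $\chi$ give a smooth $u_i$ with
\[
\Big|\int G^Tu_i\,d\mu_\chi-v_i\Big|\le\eta',\qquad
\|N(u_i)\|_{L^p(\mu_\chi)}\le F_\chi(v_i)+\eta'\qquad\text{for all }\chi .
\]
Apply $\tau=\varepsilon_ju_i(x)$ on the $i$th interval. By
Lemma~\ref{lem:layer}(a), a subsequence converges to a cell path
$(\tilde\chi,\tilde V)$ with $|(\tilde V,\tilde w)-v_i|\le\eta'$ on that interval.
Moreover $\limsup\nav{N(\tau)}/\varepsilon_j\le\nav{F_{\tilde\chi}(v_i)}+\eta'$.
For $p=\infty$ this uses the uniform convergence of the phase.

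As the mesh and $\eta'$ tend to zero, $\tilde\chi$ tends to $\chi$ in $C^1$. By
Jensen's inequality and the continuity of $F_\chi$, the last bound is then less
than 1. For a fine mesh, a small $\eta'$ and large $j$, the control therefore has
all the properties in the claim. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
\name{Minimum effort of slow maneuvers}
Let $m_1>m_2>m_3>0$, let $N$ be any norm, and let $1<p\le\infty$. Then $d$ is
continuous, and
\[
\lim_{T\to\infty}\mathcal C_T(x_0,x_1)=d(x_0,x_1)
\]
uniformly on compact subsets of $X\times X$. In particular, for $p=2$ the minimum
of $\int_0^TN(\tau)^2dt$ is $(d^2+o(1))/T$. For $p=\infty$ the minimum time under
$N(\tau)\le\varepsilon$ is $(d+o(1))/\varepsilon$.
\end{theorem}
\begin{proof}
Let $x_0^j\to x_0$, $x_1^j\to x_1$ and $T_j\to\infty$. Write
$\mathcal C_j=\mathcal C_{T_j}(x_0^j,x_1^j)$, $y_0=y(x_0)$ and $y_1=y(x_1)$. The
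proof has three steps, which together give
\begin{equation}\label{eq:chain}
\limsup\mathcal C_j\le D(y_0,y_1)\le d(y_0,y_1)\le\liminf\mathcal C_j .
\end{equation}
Convergence along all such sequences implies continuity of the limit and locally
uniform convergence.

\emph{Step 1: the first inequality.} Choose a regular nonresonant $y_*$ with
$\varrho(y_*,y_1)<\eta$. Put $\varepsilon=(D(y_0,y_1)+C'\eta)/T_j$, with $C'$ a
large constant. Steer $x_0^j$ into $Z_{y_0}$, then into $Z_{y_1}$, and then into
$Z_{y_*}$. By Lemma~\ref{lem:coarse} and the definition of $D$, an
$\varepsilon$-admissible control does this in time $(D+C\eta)/\varepsilon$ for
large $j$.

The system is invariant under $(q,\Pi,\tau)(t)\mapsto(q,-\Pi,\tau)(-t)$. So
Lemma~\ref{lem:coarse} also steers some state of $Z_{y_*}$ to $x_1^j$ in time
$C\eta/\varepsilon$. At least $\eta/\varepsilon$ of the time $T_j$ remains, and
Lemma~\ref{lem:match} joins the two parts in exactly the remaining time. Thus
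$\mathcal C_j\le D+C'\eta$.

\emph{Step 2: the second inequality.} It must be shown that $D$ between the ends
of a slow path $y(s)$ is at most its length.

If the path is regular on $[a,b]$, then $s\mapsto D(y(a),y(s))$ is absolutely
continuous. Its derivative is at most $F(y,\dot y)$ almost everywhere, by
Lemma~\ref{lem:local} and the Lipschitz property. By continuity, the bound also
holds if the path is regular only on $(a,b)$.

If the path stays on one singular polhode with $L\ne0$, move it to nearby regular
nonresonant polhodes and keep $L(s)$. The bound follows from
Lemma~\ref{lem:sing}, the domination \eqref{eq:lip} and the continuity of $D$.

Now consider any path that avoids $o$. Its regular times form countably many
intervals. Retain those that contain an end of the path, and the finitely many on
which $\xi$ reaches distance 1 from the singular polhodes. Retain finitely many
more, so that $\int|\dot L|<\eta$ over the rest. In each gap left by the retained
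intervals, $\xi$ stays near a single singular polhode; replace it by that polhode.
The length grows by at most $C\eta$, and the new path is a finite concatenation of
the two types already treated.

Finally, if the path visits $o$, apply the bound before the first visit and after
the last one, and use continuity.

\emph{Step 3: the third inequality.} Suppose $\mathcal C_j<a$ along a subsequence.
Put $\varepsilon_j=a/T_j$, and take $\varepsilon_j$-admissible controls
$\varepsilon_ju_j$ that join $x_0^j$ to $x_1^j$. In the time
$s=\varepsilon_jt\in[0,a]$ one has $\int\ell(N(u_j))\,ds\le a/p$.

By \eqref{eq:slow}, $L_j$ is bounded in $W^{1,p}$, and so is $h_j$ where $r_j$ is
bounded below. A path can change edge only at $h=m_2$. Hence the slow states $y_j$
are equicontinuous, and a subsequence converges uniformly to a slow path $y$ from
$y_0$ to $y_1$. One may also assume that $\ell(N(u_j))\,ds$ converges weakly to a
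measure $\nu$. Let $\nu'$ be the density of its absolutely continuous part. It
suffices to prove
\begin{equation}\label{eq:density}
\ell\big(F(y,\dot y)\big)\le\nu'\quad\text{almost everywhere},
\end{equation}
since \eqref{eq:young} then gives $d\le\int F\le a/p+a/p'=a$.

Fix $s$ such that $y(s)\ne o$, that $L$, $h$ and $\nu$ are differentiable at $s$,
and that $\dot h(s)=0$ if the polhode is resonant or singular. Choose
$\sigma_j\downarrow0$ so slowly that $\sigma_j/\sqrt{\varepsilon_j}\to\infty$ and,
on $\mathcal I_j=[s,s+\sigma_j]$,
\[
\frac1{\sigma_j}\int_{\mathcal I_j}G^Tu_j\to(\dot L,\dot h)(s),\qquad
\limsup\frac1{\sigma_j}\int_{\mathcal I_j}\ell(N(u_j))\le\nu'(s).
\]
For a covector $\zeta$, define the \emph{gain}
\begin{equation}\label{eq:gain}
\zeta^TG^Tu_j-\ell(N(u_j))\ \le\ N_*(G\zeta)^{p'}/p' .
\end{equation}
By the invariance principle, the time distributions on $\mathcal I_j$ accumulate
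only at invariant probabilities on $Z_{y(s)}$. In the regular nonresonant case,
averaging \eqref{eq:gain} thus gives
$\zeta^T\dot y-\nu'\le\bar H(\zeta)^{p'}/p'$. In the singular case, with
$\zeta=(A,0)$, it gives $A^T\dot L-\nu'\le H_\sing(A)^{p'}/p'$.

In the resonant case take $\zeta$, $\eta$ and $S$ as in Lemma~\ref{lem:cell}(ii).
Cut $\mathcal I_j$ into windows of length $S\sqrt{\varepsilon_j}$. The remainder is
negligible, because the gain is bounded above. For large $j$, the mean gain on
every window is at most $\Upsilon+2\eta$. Otherwise there is a sequence of windows
with larger mean gain. Since that gain is positive, the controls rescaled to
$[0,S]$ are bounded in $L^p$, and Lemma~\ref{lem:layer} applies. In case (a), the
limit cell path contradicts Lemma~\ref{lem:cell}(ii). In case (b),
\eqref{eq:gain} bounds the limit gain by $\bar H(\zeta)^{p'}/p'\le\Upsilon$, again
a contradiction. Summing over the windows, using $\dot h(s)=0$ and letting
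$\eta\to0$ gives $A^T\dot L-\nu'\le H_\res(A)^{p'}/p'$.

In each case, the supremum over covectors yields \eqref{eq:density}. This proves
\eqref{eq:chain}.

For the minimum time, the transfer is possible in time $(d+\eta)/\varepsilon$ when
$\varepsilon$ is small. Conversely, feasible times satisfy
$\varepsilon T\ge\mathcal C_T$. If they stay bounded along a sequence
$\varepsilon\to0$, then $y_0=y_1$ and $d=0$. Otherwise $\mathcal C_T\to d$.
\end{proof}

\begin{rmk}[Unwinding]
The theorem is stated on $\mathcal S^3\times\RR^3$, but $d$ depends on $q$ only
through $R(q)$. The choice between the targets $\pm q$ therefore changes the
minimum energy only by $o(1/T)$.
\end{rmk}

\section{Validity of Classical Averaging}
Lemma~\ref{lem:cell}(i) gives $d\le\bar d$. To decide when equality holds,
normalize $r=1$, so that $\omega=M^{-1}n$. Let $(E_1,E_2,L)$ be a right-handed
orthonormal frame, and put $z=R^T(E_1+iE_2)$. Along the free motion,
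\begin{equation}\label{eq:z}
\dot z=z\times\omega,\qquad n\times z=-iz,\qquad z^Tz=z^Tn=0 .
\end{equation}
Rotating the orbit about $L$ by an angle $\psi$ multiplies $z$ by $e^{i\psi}$.

\begin{lemma}\label{lem:residue}
\name{Resonant averages}
\begin{enumerate}
\item[(i)] On every resonant orbit, $\av{z^TMn}=\av{z^TMz}=0$.
\item[(ii)] On some resonant orbit, $\av{z^T\omega}\ne0$.
\item[(iii)] If $Q$ is real symmetric and $\av{z^TQz}=0$ on every resonant orbit,
then $Q\in\mathrm{span}\{I,M\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) One has $\dot\omega=(Mn\times n)/\det M$. Hence
$\frac d{dt}(z^T\omega)=-i\,z^TMn/\det M$, which has zero mean. Next put
$\pi_1=n_1z_2z_3$, and define $\pi_2,\pi_3$ cyclically. By \eqref{eq:z},
\[
\tfrac12\tfrac d{dt}z_1^2=m_3\pi_3-m_2\pi_2,\qquad iz_1^2=\pi_3-\pi_2,
\]
and cyclically. So the numbers $m_j\av{\pi_j}$ are equal. It follows that
$\av{z^TMz}$ is a multiple of the cyclic sum of $m_1^{-1}(m_3^{-1}-m_2^{-1})$,
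which is zero.

(ii) and (iii). On the edge ending at $\ax_1$,
\[
n=(a_1\,\mathrm{dn}\,a_0t,\ a_2\,\mathrm{sn}\,a_0t,\ a_3\,\mathrm{cn}\,a_0t)
\]
with nonzero real constants. By Jacobi's solution, $z$ is meromorphic in $t$
\cite[\S69]{whittaker}, and by \eqref{eq:z} its poles are among those of $n$.
There is $P_*>0$ such that these poles are the points
$iP_*/2+(P/2)\mathbb Z+iP_*\mathbb Z$. The shifts by $P/2$ and by $iP_*$ multiply
$n$ by $D_1=\mathrm{diag}(1,-1,-1)$ and by $D_2=\mathrm{diag}(-1,1,-1)$. The
solutions of the first two equations in \eqref{eq:z} form a complex line, so
\[
z(t+P/2)=\lambda D_1z(t),\qquad z(t+iP_*)=\lambda_*D_2z(t).
\]
Here $\lambda^2=e^{i\Theta}$, and $\lambda$ is continuous in $h$. Since $\Theta$ is
unbounded, there are polhodes with $\lambda=1$ and with $\lambda=i$. Both kinds are
resonant.

Measure time from a pole. Then $n=\rho/t+O(t)$, with all $\rho_j\ne0$. Euler's
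equation and its two first integrals give
\[
\rho\times M^{-1}\rho=-\rho,\qquad \textstyle\sum\rho_j^2=\sum m_j\rho_j^2=0 .
\]
Since the $m_j$ are distinct, $\sum m_j^2\rho_j^2\neq0$. By $n\times z=-iz$, the
leading coefficient of $z$ is $\varsigma\rho$ with $\varsigma\ne0$. The
differential equation then shows that $z$ has a simple pole and that its constant
term is parallel to $M^{-1}\rho$. The next order of $n\times z=-iz$ determines that
term, and $z=\varsigma(\rho/t+iM^{-1}\rho+O(t))$. Therefore
\begin{equation}\label{eq:residues}
\mathrm{Res}(z_jz_{j'})=i\varsigma^2(m_j+m_{j'})\rho_j\rho_{j'}\ne0,\qquad
\mathrm{Res}(z^T\omega)=i\varsigma\textstyle\sum m_j^2\rho_j^2\ne0 .
\end{equation}

Suppose that a function with these poles has period $P/2$ and is multiplied by a
constant under the shift $iP_*$. If its mean on the real line vanishes, then
integration around $[-P/4,P/4]+i[0,P_*]$ shows that its residue vanishes. Applied
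to $z^T\omega$ with $\lambda=1$, this proves (ii).

For (iii), note that $n(-t)=\Sigma n(t)$ on the real line, where
$\Sigma=\mathrm{diag}(1,-1,1)$. After multiplying $z$ by a unit constant, one has
$z(-t)=\Sigma\overline{z(t)}$. So $\av{z_j^2}$ and $\av{z_1z_3}$ are real, while
$\av{z_1z_2}$ and $\av{z_2z_3}$ are imaginary.

For $\lambda=i$, the products $z_1z_2$ and $z_1z_3$ have period $P/2$, and hence
nonzero means. The other products change sign after $P/2$ and have zero mean. Thus
$Q_{12}=Q_{13}=0$. For $\lambda=1$, the same argument gives $Q_{23}=0$ and
$\av{\sum Q_{jj}z_j^2}=0$. By \eqref{eq:residues}, the latter implies
$\sum Q_{jj}m_j\rho_j^2=0$. This is one nontrivial linear condition on diagonal
matrices, and both $I$ and $M$ satisfy it.
\end{proof}

\begin{theorem}\label{thm:class}
\name{Averaging is correct for exactly two energies}
Let $m_1>m_2>m_3>0$, $p=2$ and $N(\tau)^2=\tau^TW\tau$ with $W=W^T>0$. Then
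$d=\bar d$ on $X\times X$ if and only if $W$ is a multiple of $I$ or of $M^{-1}$.
\end{theorem}
\begin{proof}
The proof has three steps: a reduction to one function of the phase, an analysis
of the cell problem, and an application of Lemma~\ref{lem:residue}.

\emph{Step 1.} If $F_\res=\bar F(\cdot,0)$ at every resonance, then $d=\bar d$.
Suppose instead that $F_\res(V)<\bar F(V,0)$ at some $y$, and put $v=(V,0)$. By
\eqref{eq:chain} one has $d=D$, so Lemma~\ref{lem:local} gives
$d(y,y+\sigma v)\le\sigma F_\res(V)+o(\sigma)$. The continuity of $\bar F$ gives
$\bar d(y,y+\sigma v)=\sigma\bar F(v)+o(\sigma)$. Hence $d=\bar d$ exactly when
$H_\res(A)=\min_B\bar H(A,B)$ for all $A$ and all resonances. By scaling it is
enough to consider $r=1$.

Put $Q=W^{-1}$ and $A=A_\parallel L+A_\perp E_1$. The minimizing $B$ is
\[
B=-A_\parallel\av{n^TQg}/\gamma_0,\qquad \gamma_0:=\av{g^TQg}>0 .
\]
Let $u_0=A_\parallel n+Bg$. The orbit rotated by $\psi$ has phase
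$\chi=k\psi+\mathrm{const}$, and on it
\begin{align*}
H_\chi(A,B+B')^2&=a(\psi)+2b(\psi)B'+\gamma_0B'^2,\\
a(\psi)&=\bar a+2A_\perp\mathrm{Re}\big(e^{i\psi}\av{z^TQu_0}\big)
+\tfrac12A_\perp^2\mathrm{Re}\big(e^{2i\psi}\av{z^TQz}\big),\\
b(\psi)&=A_\perp\mathrm{Re}\big(e^{i\psi}\av{z^TQg}\big),
\end{align*}
where $\bar a=\bar H(A,B)^2$.

\emph{Step 2.} The function $w$ has zero mean over every loop. If $a$ is constant,
the mean of $A^TV=(A,B)^T(V,w)-Bw$ is therefore at most $\sqrt{\bar a}\,\nav f$.
With Lemma~\ref{lem:cell}(i), this gives $H_\res(A)^2=\bar a$.

In general, fix a smooth periodic $\psi(s)$ and maximize the left side of
\eqref{eq:loop} over $V(s)$. This gives
\begin{equation}\label{eq:pend}
H_\res(A)^2\ \ge\ \text{mean of }\
a(\psi)-\big(k\psi''/\kappa-b(\psi)\big)^2/\gamma_0 .
\end{equation}
Suppose that $a-\bar a$ is a nonzero harmonic of a single order $m\in\{1,2\}$. Then
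the right side can be made larger than $\bar a$. If $b\equiv0$, hold $\psi$ at a
maximum of $a$. Otherwise shift $\psi$ so that $\kappa b(\psi)/k=-b_0\sin\psi$ with
$b_0>0$, and write $a-\bar a=a_c\cos m\psi+a_s\sin m\psi$.
\begin{itemize}
\item If $a_c>0$, take $\psi\equiv0$. If $a_c<0$ and $m=1$, take $\psi\equiv\pi$.
\item If $a_c=0$, take a small constant $\psi$ with the sign of $a_s$. The gain is
linear in $\psi$ and the loss is quadratic.
\item If $a_c<0$ and $m=2$, take the oscillation of amplitude $\pi/2$ of
$\psi''=-b_0\sin\psi$. The loss vanishes, and the time density of $\psi$ is
proportional to $\cos^{-1/2}\psi$. Since
$\int_0^{\pi/2}\cos^{3/2}=\frac13\int_0^{\pi/2}\cos^{-1/2}$, the means of
$\cos2\psi$ and $\sin2\psi$ are $-\frac13$ and $0$.
\end{itemize}

\emph{Step 3.} Suppose $Q\notin\mathrm{span}\{I,M\}$. By
Lemma~\ref{lem:residue}(iii), $\av{z^TQz}\ne0$ at some resonance. For $A=E_1$ one
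has $u_0=0$, so $a-\bar a$ is a nonzero second harmonic. Thus $d\ne\bar d$.

Now let $Q=c_1I+c_2M$. Since $g=2(\omega-hn)$, \eqref{eq:z} and
Lemma~\ref{lem:residue}(i) give
\[
\av{z^TQz}=0,\qquad \av{z^TQu_0}=2c_1B\av{z^T\omega},\qquad
B=2c_2A_\parallel\av{h\,n^TMn-1}/\gamma_0 .
\]
By the Cauchy--Schwarz inequality, $h\,n^TMn>1$ off the principal axes. If
$c_1c_2=0$, then $a$ is always constant and $d=\bar d$. If $c_1c_2\ne0$, take
$A=L+E_1$ and the resonance of Lemma~\ref{lem:residue}(ii). Then $a-\bar a$ is a
nonzero first harmonic, and $d\ne\bar d$.
\end{proof}

\begin{rmk}[Optimal maneuvers use resonances]
Suppose $d(x_0,x_1)<\bar d(x_0,x_1)$. By Step 3 of Theorem~\ref{thm:main}, every
limit of asymptotically optimal maneuvers is a slow path of length $d$. It must
spend a positive fraction of the time on resonant polhodes, since otherwise its
length would be at least $\bar d$. These polhodes form a set of measure zero.
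\end{rmk}

\begin{rmk}[Round torque bounds]
If $N$ is the Euclidean norm, then $d=\bar d$ for every $p\in(1,\infty]$, and in
particular for minimum time. Indeed, $F_\chi(V,w)\ge|V|$ gives
$F_\res(V)\ge|V|$, and \eqref{eq:lip} holds with $C=1$.
\end{rmk}

For $W=I$ the distance has a closed form. Let $\beta$ be the path distance on
$\Gamma$ with length element $|dh|/(2\sqrt{\Delta(h)})$, where
$\Delta(h)=\av{|M^{-1}n-hn|^2}$. By \eqref{eq:loj}, each edge has length at most
$\pi/2$. For $m_2<h<m_1$ one has
$|M^{-1}n-hn|^2=(m_1-h)(h-m_3)-(m_1-m_2)(m_2-m_3)n_2^2$ and
$n_2^2=\frac{m_1-h}{m_1-m_2}\,\mathrm{sn}^2$. Therefore
\[
\Delta(h)=(h-m_3)\Big[(m_1-m_2)\frac{\mathbf E(\mathsf k)}{\mathbf K(\mathsf k)}-(h-m_2)\Big],
\qquad \mathsf k^2=\frac{(m_2-m_3)(m_1-h)}{(m_1-m_2)(h-m_3)},
\]
where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals. For
$h<m_2$, exchange $m_1$ and $m_3$.

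\begin{corollary}\label{cor:cos}
\name{Law of cosines for the minimum energy}
Let $x_0,x_1$ have momenta of magnitudes $r_0,r_1$. Let $\alpha$ be the angle
between these momenta in the inertial frame, and let $\beta$ be the distance
between the two polhodes. Then, uniformly on compact sets as $T\to\infty$,
\[
T\inf\int_0^T\tau^T\tau\,dt\ \longrightarrow\
r_0^2+r_1^2-2r_0r_1\cos\min\big\{\pi,\sqrt{\alpha^2+\beta^2}\big\}.
\]
The last term is zero if $r_0r_1=0$.
\end{corollary}
\begin{proof}
Here $d=\bar d$, $\bar H^2=|A|^2+4B^2\Delta/r^2$ and $F_\sing=|V|$. The length
element is thus $dr^2+r^2(d\alpha^2+d\beta^2)$, which is that of the Euclidean cone
over $\mathcal S^2\times(\Gamma,\beta)$. The stated expression is the squared cone
distance \cite[\S3.6]{bbi}. No slow path is shorter than this distance, because
$d\beta/dh$ is integrable and so $\beta$ is absolutely continuous along slow paths
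of finite length. Conversely, shortest paths of the cone are slow paths, because
$h$ is Lipschitz in $\beta$.
\end{proof}

\section{Minimum-Energy Tracking with Gyro Bias Estimation}
In this section $p=2$ and $N(\tau)^2=\tau^TW\tau$. The reference $x_d(t)$ has
bounded $\omega_d$ and $\dot\omega_d$, and its torque is $\tau_d$. The measurements
are $q$ and $\omega_g=\omega+b$, where $b$ is constant and unknown. The inertia and
the state $x_d(T)$ are known in advance.

The bias is estimated by the observer of \cite{source}, with scalar gains
$k_o,\gamma>0$, $\hat\omega=\omega_g-\hat b$ and $q_f(0)=q(0)$:
\begin{equation}\label{eq:obs}
\hat b=\bar b-k_oJ^T(q_f)q,\quad
\dot{\bar b}=\tfrac{k_o}2J^T(q_f)J(q)\hat\omega+\gamma k_oJ^T(q)q_f,\quad
\dot q_f=\gamma(q-q_f).
\end{equation}
Fix $T>1$, and apply no torque until $t_0=\sqrt T$. At that time choose a
trajectory $x_r$ of \eqref{eq:dyn} on $[t_0,T]$ from
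$(q(t_0),M\hat\omega(t_0))$ to $x_d(T)$, with energy within $T^{-2}$ of the
infimum. Continue it by $x_d$ after $T$, and let $\tau_r$ be its torque.

Put $e=q_r^{-1}\otimes q=(e_0,e_v)$ and $\omega_e=R^T(e)\omega_r$. For $t\ge t_0$
apply the feedforward law of \cite{wen} with the hysteresis of \cite{mayhew}:
\begin{equation}\label{eq:ctrl}
\tau=MR^T(e)\dot\omega_r+\omega_e\times M\omega_e-k_p\sigma e_v-k_d(\hat\omega-\omega_e).
\end{equation}
Here $k_p,k_d>0$. The variable $\sigma\in\{\pm1\}$ starts at 1 and changes sign
when $\sigma e_0\le-\delta$, for a fixed $\delta\in(0,1)$.

\begin{theorem}\label{thm:ctrl}
\name{Exponential tracking at minimum energy}
Under the assumptions of this section, the following hold.
\begin{enumerate}
\item[(i)] For every $T>1$, every bias and every initial condition, the errors
$R(q)-R(q_d)$, $\omega-\omega_d$ and $\hat b-b$ tend to zero exponentially. The
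constants depend on these data.
\item[(ii)] As $T\to\infty$, uniformly for $x(0)$, $b$ and $\hat b(0)$ in compact
sets,
\[
T\!\int_0^T\!\tau^TW\tau\,dt=d\big(x(0),x_d(T)\big)^2+o(1),\qquad
\sup_{t\ge T}|x-x_d|+T\!\int_T^\infty\!|\tau-\tau_d|^2dt\to0 .
\]
No family of controls with $x(T)-x_d(T)\to0$ has a smaller leading term.
\end{enumerate}
\end{theorem}
\begin{proof}
First consider the observer. The error $\tilde b=\hat b-b$ obeys
$\dot{\tilde b}=-\frac{k_o}2J^T(q_f)J(q)\tilde b$, so
$\frac d{dt}|\tilde b|^2=-k_o(q_f^Tq)|\tilde b|^2$. Integrating
$\frac d{dt}|q_f|^2$ gives
\[
\int_0^tq_f^Tq\ \ge\ \int_0^t|q_f|^2-\frac1{2\gamma}.
\]
Hence $\tilde b$ is bounded for every motion. If $|\omega|\le\bar\omega$, then
integrating $\frac d{dt}(q^Tq_f)$ and using $q^Tq_f\le1$ gives
$\int_0^t|q_f|\ge t/(1+\bar\omega/2\gamma)$. By the Cauchy--Schwarz inequality,
$\tilde b$ then decays exponentially.

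Next put $\tilde\omega=\omega-\omega_e$. The closed loop is
\[
M\dot{\tilde\omega}=M\omega\times\tilde\omega+M\tilde\omega\times\omega_e
+M(\tilde\omega\times\omega_e)-k_p\sigma e_v-k_d\tilde\omega+k_d\tilde b .
\]
The function $U=\frac12\tilde\omega^TM\tilde\omega+2k_p(1-\sigma e_0)$ satisfies
$\dot U=-k_d|\tilde\omega|^2+k_d\tilde\omega^T\tilde b$, and it drops by at least
$4k_p\delta$ at each switch. Its second term and $\tilde b$ are bounded. Hence $U$
and $\omega$ are bounded, and $\tilde b$ decays exponentially.

Between switches, $(1-\delta)(1-\sigma e_0)\le|e_v|^2\le2(1-\sigma e_0)$, and
\[
\tfrac d{dt}(\sigma e_v^TM\tilde\omega)\le-\tfrac{k_p}2|e_v|^2+C|\tilde\omega|^2+C|\tilde b|^2 .
\]
For small $\eta$, the function $U_1=U+\eta\sigma e_v^TM\tilde\omega$ is therefore
comparable to $U$, decreases at switches, and satisfies
$\dot U_1\le-cU_1+C|\tilde b|^2$. This proves (i).

For (ii), the slow state is constant on $[0,t_0]$, and
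$\tilde b(t_0)=O(e^{-c\sqrt T})$. By Theorem~\ref{thm:main}, the planned energy is
$(d(x(0),x_d(T))^2+o(1))/T$. In particular $\int_{t_0}^T|\tau_r|\le C$. So
$\omega_r$ is bounded, and all constants above are uniform in large $T$.

Since $U(t_0)=O(|\tilde b(t_0)|^2)$, it follows that
$U^{1/2}+|\tilde b|\le Ce^{-ct}$ for $t\ge t_0$, and no switch occurs for large
$T$. Then $|\tau-\tau_r|\le Ce^{-ct}(1+|\tau_r|)$, which gives both limits. The
last assertion follows from the uniformity in Theorem~\ref{thm:main} and the
continuity of $d$.
\end{proof}

\section{Example}
The simulations of \cite{source} use $M=\mathrm{diag}(10\bar u)$ with
$\bar u=(1,2,3)/\sqrt{14}$, the initial state $q(0)=(-0.2,\sqrt{0.96}\,\bar u)$,
$\omega(0)=0.5\bar u$, and the reference $\omega_d=0.11\,\ax_2$ starting from the
identity attitude. The reference is a free spin about the intermediate axis, so its
polhode is the separatrix. Rounded values, with $\beta$ obtained by quadrature, are
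$r_0\approx3.54$, $r_1\approx0.59$, $\alpha\approx0.81$ and $\beta\approx0.42$.
Corollary~\ref{cor:cos} gives $d\approx3.2$. For large $T$, the least effort
$(\int_0^T\tau^T\tau\,dt)^{1/2}$ that acquires this reference is thus about
$3.2/\sqrt T$, with or without a constant gyro bias.

\section{Conclusions}
For a fully actuated spacecraft with three distinct principal moments, the minimum
energy and the minimum time of slow maneuvers have been determined to leading
order, for all boundary states. Resonances enter the answer through a periodic
control problem. Among quadratic costs they can always be ignored only for the
weights $I$ and $M^{-1}$, up to scale. With known inertia and exact attitude
measurements, a constant gyro bias does not raise the leading term of the energy.

The limit theorem gives no error estimate at finite $T$, and the cell problem has
not been solved in closed form in general. The controller must solve one optimal
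control problem and needs the reference state at time $T$. Fuel cost ($p=1$),
bodies with repeated principal moments and underactuated spacecraft are not
covered.

\end{document}
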